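# Second-Order Perceptron for Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhammedi and Rakhlin showed that online portfolio selection with $d$ assets and $T$ rounds admits regret $O(d^2\ln^5T)$ at a cost of $O(d^3\ln^2T)$ per round, for arbitrary returns. We give an elementary proof of about one page, with stronger bounds: regret $O(d^2\ln^2T\ln d)$ at a cost of $O(d^2)$ per round. The algorithm is a single second-order Perceptron. Whenever it puts too little weight on an asset, it is shown an artificial round in which only that asset pays. The proof uses the Perceptron's potential argument and two scalar inequalities. It needs no barrier, self-concordance, projection, restart, or aggregation of experts.

## 1 Introduction

Online portfolio selection is a game of $T\ge2$ rounds with $d\ge2$ assets. In round $t$ the learner picks $p_t$ in the probability simplex $\Delta_d$, sees returns $r_t\in\mathbb R^d_{\ge0}\setminus\{0\}$, and pays $-\ln\langle r_t,p_t\rangle$. Its regret against a fixed $u\in\Delta_d$ is

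$$\mathcal R_T(u):=\sum_{t=1}^T\ln\frac{\langle r_t,u\rangle}{\langle r_t,p_t\rangle}.$$

Cover's universal portfolio [5] attains the optimal order $d\ln T$, but its implementation by sampling [11] costs a large power of $T$. The classical fast methods have weaker guarantees. The regret bound of the Online Newton Step [7] scales with the largest gradient, and that of Soft-Bayes [15] grows like $\sqrt T$. Ada-BARRONS [13] has polylogarithmic regret for all returns, at a cost per round that is linear in $T$.

Mhammedi and Rakhlin [14] removed this linear dependence with AdaMix+DONS. Their proof tracks mirror descent with a time-varying barrier by damped Newton steps, and then aggregates copies of this method over a grid of parameters and a family of time intervals. Concurrently, Zimmert, Agarwal and Kale [16] gave BISONS, which follows two barrier-regularized leaders and uses one to decide when to restart the other.

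Later work reached the optimal regret, first at a cost linear in $T$ [9], and then at a cost independent of $T$ in the work of Jouanne, Santoni and Scullin [10]. The latter paper also contains Algorithm Q, the simplest earlier route to the result of [14] that we know of. As described in [10, §1.4], Q minimizes a quadratic model of the losses and of the log-barrier. At *soft restarts* it discounts the accumulated curvature and expands the barrier afresh. Its analysis keeps the tangents of the discounted quadratics below the true losses, and pays for each restart with the gain from the new expansion.

| Algorithm | Regret | Time per round | Numbers stored |
|---|---|---|---|
| Ada-BARRONS [13] | $d^2\ln^4T$ | $\tilde O(d^{2.5}T)$ | $dT$ |
| AdaMix+DONS [14] | $d^2\ln^5T$ | $d^3\ln^2T$ | $d^2\ln^2T$ (see §4.3) |
| BISONS [16] | $d^2\ln^2T$ | $\tilde O(\mathrm{poly}(d))$ | $\tilde O(\mathrm{poly}(d))$ |
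| VB-FTRL [9] | $d\ln T$ | $\tilde O(d^2T)$ | $dT$ |
| [10, Thm. 15.1] | $d\ln T$ | $d^5$ | $d^3$ |
| Algorithm Q [10] | $d^2\ln T$ | $d^3$ | $d^2$ |
| **This work** (Thm. 5) | $d^2\ln^2T\ln d$ | $d^2$ | $d^2$ |

*Table 1: Orders of growth for $T\ge d$.*

**Contributions.** We reprove the main theorem of [14], read as the existence of an algorithm with the stated regret, time and space. The simplification comes from changing the algorithm, and we make no claim about the iterates of AdaMix+DONS. Our algorithm makes one rank-one least-squares update per round and never discards or discounts an update. Its analysis involves no barrier and no restart, and it never has to show that two iterates are close. Its cost per round is the lowest in Table 1, although [9, 10, 16] have better regret.

The space bound is printed in the arXiv version of [14] as $O(d\ln^2T)$, but the algorithm there stores order $d^2\ln^2T$ numbers. Ours stores $O(d^2)$. We also settle the printed bound. A variant of our algorithm meets it when space is counted in exact real registers, and no deterministic algorithm meets it with words of polylogarithmic length.

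**Outline.** Section 2 states the two elementary facts we use, and Section 3 explains the idea and its origins. Section 4 gives the algorithm and its guarantee, which is proved in Appendices A and B. Appendix C concerns only the printed space bound.

## 2 Preliminaries

We write $\mathbf 1$ for the all-ones vector, $e_i$ for the standard basis vectors, and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors are coordinatewise, and $\ln0=-\infty$. Time counts arithmetic operations and comparisons of real numbers. As in [14], the horizon $T$ is known.

Playing $\mathbf 1/d$ adds at most $\ln d$ to the regret in any round, because $\langle r_t,u\rangle\le\langle r_t,\mathbf 1\rangle$. If $T<3d$, always playing $\mathbf 1/d$ therefore gives regret $O(d^2)$, which already proves the theorem of [14]. From now on we assume $T\ge3d$ and set $L:=4d\ln T$. Since $d\ge2$ and $T^4\ge e(1+T^3)$ for $T\ge6$,

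$$L\ \ge\ 2+d\ln(1+T^3)\ \ge\ 9.\tag{1}$$

**The Second-Order Perceptron.** Given $a_1,a_2,\ldots\in\mathbb R^d$, define

$$A_t:=I+\sum_{s\le t}a_sa_s^\top,\qquad b_t:=\sum_{s\le t}a_s,\qquad v_t:=A_{t-1}^{-1}b_{t-1}.\tag{2}$$

The first lemma is the argument behind the mistake bound of Cesa-Bianchi, Conconi and Gentile [4]. Its short proof is included in Appendix A.

**Lemma 1.** *Suppose $a_s\in[-B,B]^d$ and $\langle a_s,v_s\rangle\le0$ for all $s\le t$. Then, for every $x\in\mathbb R^d$,*

$$\sum_{s\le t}\big(2\langle a_s,x\rangle-\langle a_s,x\rangle^2\big)\le\|x\|^2+d\ln(1+tB^2).$$

**A Quadratic Bound on the Logarithm.** For $M\ge1$, let

$$q_M(y):=2(y-1)-(y-1)^2/M.$$

**Lemma 2.** *For $y\in[0,M]$, we have* **I)** $q_M(y)\ge2\ln y$, *and* **II)** $q_M(y)\ge y-3$.

## 3 Background, Obstacles, and Proof Idea

### 3.1 Why Earlier Methods Restart

Let $g_t=r_t/\langle r_t,p_t\rangle$ and $y_t=\langle g_t,u\rangle$, so that the regret is $\sum_t\ln y_t$. Second-order methods replace each logarithm by a quadratic. Suppose that $p_{t,i}\ge1/\rho_i$ for all $t$ and $i$. Then $y_t\le M:=\langle\rho,u\rangle$, and Lemma 2 allows a quadratic of curvature $1/M$.

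Two obstacles arise. First, $M$ depends on the comparator and on the future. Second, curvature $1/M$ leads to regret of order $Md\ln T$, and $M$ can be polynomial in $T$.

Luo, Wei and Zheng [13], building on [1], overcame the second obstacle by producing a negative regret term proportional to $\langle\rho,u\rangle$. In [6, 16] such a term comes from a linear bonus. We borrow this idea. The first obstacle is why [13, 14, 16] restart or simulate restarts: each instance fixes a curvature in advance and must be replaced when that curvature becomes invalid.

### 3.2 Choosing the Curvature in Hindsight

Feed the Perceptron $a_t=g_t-\mathbf 1$. If $p_t$ is proportional to $v_t$, then $\langle a_t,v_t\rangle=0$ whatever the returns, so Lemma 1 applies. That lemma holds for all $x$ simultaneously, and at $x=u/M$ its left side is exactly $M^{-1}\sum_sq_M(y_s)$. The curvature can therefore be chosen in the analysis, and the algorithm need not know it.

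The orthogonality used here is Blackwell's condition [2]. Absorbing a learning rate into unnormalized weights is familiar from Squint [12].

### 3.3 Replacing the Barrier by Bonus Rounds

It remains to keep $v_t$ positive and to produce the negative term. One device does both. The constraint $p_{t,i}>1/\rho_i$, written without normalization, is $\rho_iv_{t,i}>\langle\mathbf 1,v_t\rangle$. It fails exactly when

$$\langle\rho_ie_i-\mathbf 1,\;v_t\rangle\le0.$$

So a violated constraint is itself a legal input for Lemma 1, much as it supplies a cut in a cutting-plane method. We feed it to the Perceptron and raise $\rho_i$ slightly. These *bonus rounds* contribute about $2LM$ to $\sum_sq_M(y_s)$, while Lemma 1 bounds the whole sum by $LM$. The difference is the required negative term. To our knowledge, this use of the Perceptron for portfolio selection is new.

## 4 A Perceptron Algorithm for Online Portfolio Selection

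### 4.1 The Algorithm

> **Algorithm 1.** Set $A_0=I$, $b_0=0$ and $\rho_0=d\mathbf 1$. For $t=1,\dots,T$:
>
> 1. Compute $v_t=A_{t-1}^{-1}b_{t-1}$ and $\sigma_t=\langle\mathbf 1,v_t\rangle$.
> 2. *Market round.* If $\rho_{t-1,i}\,v_{t,i}>\sigma_t$ for all $i$, play $p_t=v_t/\sigma_t$, observe $r_t$, and set
> $$g_t=r_t/\langle r_t,p_t\rangle,\qquad\rho_t=\rho_{t-1}.$$
> 3. *Bonus round.* Otherwise, take the first $i$ with $\rho_{t-1,i}\,v_{t,i}\le\sigma_t$. Play $p_t=\mathbf 1/d$, ignore $r_t$, and set
> $$g_t=\rho_{t-1,i}\,e_i,\qquad\rho_t=\rho_{t-1}+g_t/(2L).$$
> 4. Set $a_t=g_t-\mathbf 1$, $\;A_t=A_{t-1}+a_ta_t^\top$, and $b_t=b_{t-1}+a_t$.

The thresholds $\rho_t$ never decrease, so $\rho_t\ge d\mathbf 1$. The next lemma says that the algorithm is well defined and that both kinds of round are legal for the Perceptron.

**Lemma 3.** *In every round, $p_t\in\Delta_d$ has positive entries, $0\le g_t\le\rho_{t-1}$, and $\langle a_t,v_t\rangle\le0$.*

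### 4.2 Main Inequality and Guarantee

Let $K_t$ be the number of bonus rounds among the first $t$. One inequality controls both the regret and the size of the thresholds.

**Lemma 4.** *For every $t\le T$, we have $\rho_t\le T\mathbf 1$. Moreover, for every $u\in\Delta_d$, with $M:=\langle\rho_t,u\rangle$ and $y_s:=\langle g_s,u\rangle$,*

$$\sum_{\text{market }s\le t}q_M(y_s)\le3K_t+(2d-M)L.\tag{3}$$

Each bonus round multiplies a threshold by $1+1/(2L)$, so there are few such rounds. This gives the main result.

**Theorem 5.** *For every sequence of returns and every $u\in\Delta_d$, Algorithm 1 satisfies*

$$\mathcal R_T(u)\le9d^2(2+\ln d)\ln^2T=O(d^2\ln^3T).$$

*It uses $O(d^2)$ operations in every round and stores $O(d^2)$ numbers.*

### 4.3 The Space Bound

AdaMix+DONS keeps a $(d-1)\times(d-1)$ matrix for each of its order $\ln^2T$ active instances. Its space is thus $O(d^2\ln^2T)$, which is the figure quoted in [10], and Theorem 5 improves on it. Whether the printed figure $O(d\ln^2T)$ can be achieved depends on the unit of space.

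**Proposition 6.** **I)** *A rounded version of Algorithm 1 has the regret bound of Theorem 5, takes $O(d^3\ln T)$ operations per round, and uses $O(d)$ exact real registers.* **II)** *No deterministic algorithm with regret $O(d^2\ln^5T)$ uses only $d\cdot\mathrm{polylog}(dT)$ bits of memory.*

Part I meets all three bounds of [14] as printed. It does so by packing many digits into each register, so it is not a practical saving. Part II, a consequence of a lower bound of Blanchard [3], shows that such long registers are unavoidable.

## A Technical Lemmas

**Proof of Lemma 1.** Let $z_s:=a_s^\top A_{s-1}^{-1}a_s\ge0$. The rank-one update formulas give $A_s^{-1}a_s=A_{s-1}^{-1}a_s/(1+z_s)$ and $\det A_s=(1+z_s)\det A_{s-1}$. Expanding $b_s=b_{s-1}+a_s$, we get

$$b_s^\top A_s^{-1}b_s=b_{s-1}^\top A_s^{-1}b_{s-1}+\frac{2\langle a_s,v_s\rangle+z_s}{1+z_s}\le b_{s-1}^\top A_{s-1}^{-1}b_{s-1}+\ln(1+z_s).$$

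The inequality uses $A_s\succeq A_{s-1}$, $\langle a_s,v_s\rangle\le0$, and $z/(1+z)\le\ln(1+z)$. Summing over $s$ gives $b_t^\top A_t^{-1}b_t\le\ln\det A_t$. By completing the square and by Hadamard's inequality,

$$2\langle b_t,x\rangle-x^\top A_tx\le b_t^\top A_t^{-1}b_t\le\ln\det A_t\le d\ln(1+tB^2).$$

Substituting (2) on the left proves the claim. ∎

**Proof of Lemma 2.** On $(0,M)$, the derivative of $q_M(y)-2\ln y$ is $2(y-1)(1/y-1/M)$, which has the sign of $y-1$. The function is therefore smallest at $y=1$, where it vanishes. This proves I. Part II follows from $(y-1)^2\le y^2+1\le M(y+1)$. ∎

## B Proof of Theorem 5 (Regret and Complexity)

**Proof of Lemma 3.** In a bonus round, $\langle a_t,v_t\rangle=\rho_{t-1,i}v_{t,i}-\sigma_t\le0$, and the other claims are immediate.

In a market round, $v_{t,i}>\sigma_t/\rho_{t-1,i}$ for all $i$. If $\sigma_t\le0$, then $\rho_{t-1,i}\ge d$ would make every coordinate of $v_t$ exceed the average $\sigma_t/d$, which is impossible. Hence $\sigma_t>0$ and $p_{t,i}>1/\rho_{t-1,i}>0$, so $p_t\in\Delta_d$. It follows that $0\le g_{t,i}\le1/p_{t,i}<\rho_{t-1,i}$, and that $\langle a_t,v_t\rangle=\sigma_t(\langle g_t,p_t\rangle-1)=0$. ∎

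**Proof of Lemma 4.** We use induction on $t$, the case $t=0$ being trivial. Suppose $\rho_{t-1}\le T\mathbf 1$. By Lemma 3 and the monotonicity of the thresholds, $a_s\in[-1,T-1]^d$ and $y_s\in[0,M]$ for all $s\le t$. Also $M\ge d$.

Apply Lemma 1 with $B=T$ and $x=u/M$, for which $\|x\|\le1$ and $\langle a_s,x\rangle=(y_s-1)/M$. Multiplying by $M$ and using (1) gives

$$\sum_{s\le t}q_M(y_s)\le LM.\tag{4}$$

The vectors $g_s$ of the bonus rounds sum to $2L(\rho_t-\rho_0)$. So, by Lemma 2.II,

$$\sum_{\text{bonus }s\le t}q_M(y_s)\ge\sum_{\text{bonus }s\le t}(y_s-3)=2L(M-d)-3K_t.$$

Subtracting this from (4) proves (3).

Now take $u=e_i$ in (3), so that $M=\rho_{t,i}$. By Lemma 2.II, the left side is at least $-3(t-K_t)$. Therefore

$$\rho_{t,i}\le2d+3t/L\le2T/3+T/3=T,$$

where we used $T\ge3d$ and $L\ge9$. This completes the induction. ∎

**Proof of Theorem 5.** If asset $i$ is selected in $k$ bonus rounds, then $d(1+1/(2L))^k=\rho_{T,i}\le T$ by Lemma 4. Since $\ln(1+1/(2L))\ge1/(2L+1)$, we get $k\le(2L+1)\ln T\le9d\ln^2T$. Hence $K_T\le9d^2\ln^2T$.

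Fix $u$ and let $M=\langle\rho_T,u\rangle\ge d$. A bonus round adds at most $\ln d$ to the regret. A market round $s$ adds $\ln y_s$, which is at most $q_M(y_s)/2$ by Lemma 2.I. By (3),

$$\mathcal R_T(u)\le K_T\ln d+\tfrac12(3K_T+dL)=K_T\big(\ln d+\tfrac32\big)+2d^2\ln T\le9d^2(2+\ln d)\ln^2T.$$

The algorithm only needs to store $b_t$, $\rho_t$ and $A_t^{-1}$. The inverse is updated in $O(d^2)$ operations by

$$A_t^{-1}=A_{t-1}^{-1}-\frac{(A_{t-1}^{-1}a_t)(A_{t-1}^{-1}a_t)^\top}{1+a_t^\top A_{t-1}^{-1}a_t}.$$

The rest of a round is one matrix-vector product and $O(d)$ further operations. ∎

## C Proof of Proposition 6 (Space)

**Part I.** In Step 4, update $A_t$ and $b_t$ with a rounded vector $\tilde a_t$ in place of $a_t$. Coordinate $i$ is rounded to a multiple of $1/T$, downward if $v_{t,i}>0$ and upward otherwise. Lemma 3 is unaffected, and $\langle\tilde a_t,v_t\rangle\le\langle a_t,v_t\rangle\le0$. Rounding also preserves the range $[-1,T-1]$.

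In the regret proof, only (4) needs to be checked again. Put $\tilde y_s:=1+\langle\tilde a_s,u\rangle$. Then $|\tilde y_s-y_s|\le1/T$, and both numbers lie in $[0,M+1]$, where $|q_M'|\le3$. Lemma 1 for $(\tilde a_s)$, together with $M\ge2$ and (1), gives

$$\sum_{s\le t}q_M(y_s)\le3+\sum_{s\le t}q_M(\tilde y_s)\le3+\frac1M+Md\ln(1+T^3)\le LM.$$

So Lemma 4 and the regret bound hold unchanged.

The entries of $T^2A_t$ are now integers of $O(\ln T)$ bits. Store each row, in fields of fixed length, as the binary expansion of one number in $[0,1)$. Bits can be read in order by doubling and comparing with $1$, and written in order by adding successive powers of $1/2$. A matrix-vector product or a rank-one update thus takes $O(d^2\ln T)$ operations and $O(d)$ registers.

In exact arithmetic, the conjugate gradient method solves a positive definite $d\times d$ system with at most $d$ matrix-vector products, $O(d^2)$ other operations, and $O(d)$ registers [8]. It therefore computes $v_t$ in $O(d^3\ln T)$ operations. The rounding takes $O(d\ln T)$ operations by bisection. ∎

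**Part II.** In the feasibility problem, one must find a point of a convex set $Q$ that lies in the unit ball of $\mathbb R^n$ and contains a ball of radius $\epsilon$, using a separation oracle. We use Theorem 1 of [3] with $\alpha=1$, $\delta=1/10$ and $\epsilon=n^{-10}$. It states that, for large $n$, every deterministic algorithm for this problem either keeps at least $n^{1.1}$ bits between queries or makes at least $n^{14.9-o(1)}$ queries.

Take a deterministic portfolio algorithm with regret $O(d^2\ln^5T)$, and run it with $d=2n$ and $T=n^{13}$. Map $p=(p^+,p^-)\in\Delta_{2n}$ to $x(p):=\sqrt n\,(p^+-p^-)$. The image contains the unit ball, so the center of the $\epsilon$-ball in $Q$ equals $x(u)$ for some $u\in\Delta_{2n}$.

In round $t$, if $\|x(p_t)\|>1$, set $h_t=x(p_t)/\|x(p_t)\|$. Otherwise query $x(p_t)$. Stop if it lies in $Q$, and if it does not, let $h_t$ be the oracle's separating vector, scaled to unit length. In both cases $\langle h_t,x(p_t)-x(u)\rangle\ge\epsilon$.

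Give the portfolio algorithm the returns $r_t=(\mathbf 1-h_t,\mathbf 1+h_t)\in[0,2]^{2n}$. Since $\langle r_t,p\rangle=1-\langle h_t,x(p)\rangle/\sqrt n$ for every $p\in\Delta_{2n}$,

$$\ln\frac{\langle r_t,u\rangle}{\langle r_t,p_t\rangle}\ge\frac{\langle r_t,u-p_t\rangle}{\langle r_t,u\rangle}\ge\frac{\epsilon}{2\sqrt n}.$$

If the procedure never stopped, the regret would be at least $n^{2.5}/2$, contradicting the regret bound for large $n$. So it solves the feasibility problem within $n^{13}$ queries, keeping only the state of the portfolio algorithm and a round counter. By [3], this requires at least $n^{1.1}$ bits, which exceeds $d\cdot\mathrm{polylog}(dT)$. ∎
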